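# A Short Proof of Best-of-Both-Worlds Regret with Delayed Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the best-of-both-worlds (BoBW) theorem of Anonymous (2027) for online learning with delayed graph feedback. The theorem provides one algorithm, given only the undirected feedback graph, whose regret is $O(\sqrt{\alpha T\log(eKT)}+\Psi_T+1)$ against an oblivious adversary and $O(H_G(\Delta)\log(eKT)\log(eT)+\Delta_G\sigma_{\max}+1)$ under stochastic losses. We attain the same bounds under the same assumptions with a different algorithm, which eliminates no arms and never restarts its adversarial fallback. The stochastic bound follows from one concentration inequality and a linear recursion, and its delay term is the cost of a burn-in period. The adversarial bound needs no concentration.

## 1 Introduction

Under graph feedback, a learner observes the losses of all actions adjacent to the one it plays (Mannor & Shamir, 2011). Under delayed feedback, it must keep acting while those observations are outstanding (Joulani et al., 2013). A BoBW algorithm has polylogarithmic regret on i.i.d. losses and near-minimax regret on arbitrary losses, without being told which it faces (Bubeck & Slivkins, 2012).

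Such algorithms were developed separately for feedback graphs (Rouyer et al., 2022) and for delayed bandits (Masoudian et al., 2022; Schlisselberg et al., 2025). Anonymous (2027) handled both at once, with an additive delay cost in each regime. To our knowledge, theirs is the only proof of this result. It controls the order in which arms are eliminated, follows each pending round to its arrival, carries confidence intervals across restarts, and analyzes a fallback that skips feedback by a data-dependent rule.

We ask: *how much of this machinery do the regret bounds require?* Each of these four components can be removed (Table 1).

**Table 1:** The two proofs. Lemma numbers in the middle column are those of Anonymous (2027).

| Task | Anonymous (2027) | This paper |
|---|---|---|
| Gap estimates | Nested intervals and ordered elimination (Lemmas 7, 12, 15, 16) | One update per epoch |
| Additive delay cost | Delayed summation (Lemma 14) | A burn-in of at most $8\sigma_{\max}$ rounds |
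| Unknown horizon | Recomputed intervals and restarts (Lemmas 18–20) | A reversible test |
| Concentration | Three inequalities, two needed in both regimes (Lemma 9) | One inequality, for stochastic losses only |
| Fallback | Scale search and skipping (Lemmas 23–26) | An explicit learning rate, no skipping |

**Approach.** We use three ideas. First, a statistical policy plays whenever its *estimated* regret is within a budget, and exponential weights plays otherwise. The estimate is unbiased and grows by at most one per round, so the budget bounds the expected regret of the policy on any losses. The budget grows with time, so a false alarm only pauses the policy.

Second, the policy runs in doubling epochs and forgets its gap estimates if less than half of the last epoch's feedback has arrived. It then plays uniformly on a maximal independent set, at cost at most $\Delta_G$ per round. This happens only in epochs shorter than $4\sigma_{\max}$. In the other epochs, delays affect only constants.

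Third, the fallback sets its learning rate from the current value $\Psi_t$ of the delay term that it aims to achieve.

**Contributions.** We prove both bounds of Theorem 1 of Anonymous (2027), for every horizon and with universal constants. That theorem is phrased as a guarantee for their algorithm. We prove the same guarantee for ours and do not reanalyze theirs. Beyond elementary inequalities, the only result used without proof is Ville's inequality. The argument also yields their average-gap refinement and their theorem for directed graphs (Section 5).

## 2 Setting and Main Result

Let $G$ be a known undirected graph on $K\ge2$ arms with all self-loops, and let $N_G(i)$ be the closed neighborhood of $i$. In round $s$ the learner plays $I_s\sim p_s$ and suffers $\ell_{s,I_s}$, where $\ell_s\in[0,1]^K$. The index $s$ and the losses of the arms in $N_G(I_s)$ are delivered at the end of round $s+d_s$. The integer delays $d_s\ge0$ are unknown and fixed in advance.

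In the *adversarial regime*, the loss vectors are also fixed in advance. In the *stochastic regime*, they are i.i.d., with possibly dependent coordinates, and their mean $\mu$ has a unique minimizer $i^*$. We write $\Delta_i=\mu_i-\mu_{i^*}$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. The pseudo-regret is
$$R_T=\max_i\mathbb E\sum_{s\le T}(\ell_{s,I_s}-\ell_{s,i}).$$

**Graph quantities.** Independence ignores self-loops. Let $\alpha$ be the independence number, and let
$$H=H_G(\Delta)=\max_{\substack{C\text{ independent}\\ i^*\notin C}}\ \sum_{i\in C}\frac1{\Delta_i},\qquad 
\Delta_G=\max_{\substack{C\text{ maximal}\\ \text{independent}}}\ \frac1{|C|}\sum_{i\in C}\Delta_i .$$
Singletons are independent, so $H\ge1/\Delta_{\min}$.

**Delay quantities.** At the start of round $t$, the received and the pending rounds are
$$O_t=\{s:s+d_s<t\},\qquad P_t=\{s<t:s+d_s\ge t\}.$$
Put $\sigma_t=\max_{u\le t}|P_u|$ and $\sigma_{\max}=\sigma_{T+1}$. Define
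$$D_t(U)=\sum_{u\le t}|P_u\setminus U|=\sum_{s\in[t]\setminus U}\min\{d_s,t-s\},\qquad 
\Psi_t=\min_{U\subseteq[t]}\Big\{|U|+\sqrt{D_t(U)\log K}\Big\}.$$
Both $\sigma_t$ and $\Psi_t$ are deterministic, nondecreasing, and known at the start of round $t$. The best $U$ of each size consists of the longest waits, so $\Psi_t$ is computed by sorting.

**Theorem 1 (Anytime BoBW regret).** *Algorithm 1 receives only $G$ and satisfies the following for every $T\ge2$, with universal constants. In the adversarial regime,*
$$R_T=O\big(\sqrt{\alpha T\log(eKT)}+\Psi_T+1\big).\tag{1}$$
*In the stochastic regime,*
$$R_T=O\big(H_G(\Delta)\log(eKT)\log(eT)+\Delta_G\sigma_{\max}+1\big).\tag{2}$$

Like the original algorithm, Algorithm 1 is efficient and never computes $\alpha$.

## 3 Algorithm

Each round is either a *statistical round* or a *fallback round*. The statistical rounds are grouped into consecutive epochs $m=1,2,\dots$, where epoch $m$ contains $n_m=2^m$ of them. Let $m(t)$ be the current epoch in round $t$. The completed epochs contain $n_{m(t)}-2$ rounds, so $n_{m(t)}\le t+1$.

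Let $Q_i(p)=\sum_{j:\,i\in N_G(j)}p_j$ be the probability that a draw from $p$ reveals arm $i$. When round $s$ is received, the algorithm estimates the loss of each arm and the regret against it by
$$\hat\ell_{s,i}=\frac{\ell_{s,i}\mathbf 1\{i\in N_G(I_s)\}}{Q_i(p_s)},\qquad Y_{s,i}=\ell_{s,I_s}-\hat\ell_{s,i}\le1 .$$

> **Algorithm 1.** Start epoch $m=1$ with gap estimates $\delta_1=0$. For $t=1,2,\dots$:
>
> 1. If the test (6) holds, the round is statistical and $p_t=w_m$ from (3). Otherwise it is a fallback round and $p_t=q_t$ from (7).
> 2. Play $I_t\sim p_t$ and receive all rounds $s$ with $s+d_s=t$.
> 3. If epoch $m$ now contains $n_m$ rounds, compute $\delta_{m+1}$ as in Section 3.2 and start epoch $m+1$.

### 3.1 Sampling from gap estimates

Epoch $m$ begins with a vector $\delta_m\ge0$ whose smallest entry is zero. Scan the arms in increasing order of $\delta_{m,i}$, with any fixed tie-breaking order, and keep each arm that has no previously kept neighbor. The kept arms form a maximal independent set $C_m$. With $\lambda_m=2^{11}\log(2Kn_m^3)$, set
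$$g_{m,i}=\max\{\delta_{m,i},\varepsilon_m\},\qquad 
w_{m,i}=\frac{\lambda_m\mathbf 1\{i\in C_m\}}{n_m\,g_{m,i}^2},\qquad 
b_m=n_m\langle w_m,g_m\rangle,\tag{3}$$
where $\varepsilon_m>0$ makes $w_m$ sum to one. The first kept arm has estimate zero, so the sum decreases continuously and strictly from $\infty$ to $0$ as $\varepsilon_m$ grows. Hence $\varepsilon_m$ exists and is unique.

For every arm $i$,
$$Q_i(w_m)\ge\frac{\lambda_m}{n_mg_{m,i}^2},\qquad n_m\varepsilon_m\le b_m\le\sqrt{\alpha\lambda_mn_m}.\tag{4}$$
The first inequality holds because $i$ is observed by a kept arm whose estimate is no larger. The last is Cauchy–Schwarz applied to $b_m=\sum_{i\in C_m}\sqrt{\lambda_mn_mw_{m,i}}$.

### 3.2 Updating the gap estimates

Let $O_{m,t}$ be the set of rounds of epoch $m$ that lie in $O_t$, and put
$$v_{m,t}=|O_{m,t}|,\qquad S_{m,t,i}=\max\Big\{-v_{m,t},\sum_{s\in O_{m,t}}Y_{s,i}\Big\}\in[-v_{m,t},v_{m,t}].$$
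Suppose that epoch $m$ ends with round $t-1$. If $v_{m,t}<n_m/2$, set $\delta_{m+1}=0$ and call epoch $m+1$ *blind*. Otherwise let $y_i=S_{m,t,i}/v_{m,t}$ and
$$\delta_{m+1,i}=\Big[\max_j\Big(y_j-\frac{g_{m,j}}8\Big)-\Big(y_i+\frac{g_{m,i}}8\Big)\Big]_+ .\tag{5}$$
The maximizing arm receives the estimate zero, as Section 3.1 requires.

### 3.3 A reversible test

Round $t$ is statistical if and only if
$$\max_i\sum_{\substack{s\in O_t\\ s\text{ statistical}}}Y_{s,i}\le h_t,\qquad\text{where}\quad h_t=5\sum_{m\le m(t)}b_m+18\big(\sigma_t+\sqrt t\big).\tag{6}$$
The test is repeated in every round. After a failure, the current epoch resumes as soon as the test holds again.

### 3.4 The fallback

Let $\tilde\ell_s=\hat\ell_s$ in fallback rounds and $\tilde\ell_s=0$ in statistical rounds, and let $L_t=\sum_{s\in O_t}\tilde\ell_s$. In every round, define
$$q_{t,i}\propto e^{-\eta_tL_{t,i}},\qquad 
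\eta_t=\frac{\log K}{1+\Psi_t+\sqrt{V_t\log K}},\qquad 
V_t=1+\sum_{s<t}\theta_s,\qquad 
\theta_t=\sum_j\frac{q_{t,j}}{Q_j(q_t)}.\tag{7}$$

## 4 Analysis

We let the interaction continue forever, which does not affect $R_T$. Generate $I_s$ from $p_s$ and an independent uniform variable $\vartheta_s$, and call $(\vartheta_s,\ell_s)$ the *seed* of round $s$. Seeds of different rounds are independent in both regimes.

Let $\mathcal G_t$ be generated by the seeds of the rounds in $O_t$. The algorithm does not use $I_s$ or $\ell_s$ until round $s$ is received. By induction, everything it computes before drawing $I_t$ is therefore $\mathcal G_t$-measurable. This includes the type, epoch and distribution of every round $s\le t$. We use two consequences.

- **(P1)** Given $\mathcal G_t$, the pairs $(I_s,\ell_s)$ for $s\in P_t\cup\{t\}$ are independent, and $I_s\sim p_s$ independently of $\ell_s$.
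- **(P2)** List the rounds in the deterministic *arrival order*, lexicographically by $(s+d_s,s)$. Each $O_t$ is an initial segment, and all of $O_s$ precedes $s$. Given the seeds of the predecessors of $s$, its type, epoch and distribution are fixed, and its own seed has its original law.

### 4.1 The test bounds the regret

**Lemma 2 (Statistical rounds).** *In either regime and for every arm $i$,*
$$\mathbb E\sum_{\substack{s\le T\\ s\text{ statistical}}}(\ell_{s,I_s}-\ell_{s,i})\le\mathbb Eh_T+\sigma_T+1 .$$

*Proof.* By (P1), replacing each summand by $Y_{s,i}$ leaves the expectation unchanged. Round $1$ is statistical, so there is a last statistical round $\tau\le T$. The terms with $s\in O_\tau$ sum to at most $h_\tau\le h_T$ by (6). The other terms have $s\in P_\tau\cup\{\tau\}$, and each is at most one. ∎

### 4.2 Stochastic regime: delay as a burn-in

Let $r_m=\langle w_m,\Delta\rangle$ be the regret per round of epoch $m$. In that epoch, $Y_{s,i}$ has conditional mean $r_m-\Delta_i$. Call epoch $m$ *good* if it never starts or if
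$$\big|S_{m,t,i}-v_{m,t}(r_m-\Delta_i)\big|\le\frac{n_mg_{m,i}}{16}\qquad\text{for all }t\text{ and }i.\tag{8}$$
Appendix A proves the following Bernstein-type bound.

**Lemma 3 (Concentration).** *Epoch $m$ is good with probability at least $1-n_m^{-3}$.*

Let $N$ be the supremum of $n_m$ over the epochs that are not good, with $N=1$ if there are none. Then
$$\mathbb EN^2\le1+\sum_{m\ge1}n_m^{-1}=2.\tag{9}$$
The rest of the argument is pathwise. Call an epoch *early* if $n_m\le4N$, and *regular* if it is neither early nor blind. If epoch $m$ is regular, then $m\ge3$ and epochs $m-2$, $m-1$ and $m$ are good.

When a blind epoch $m\le m(t)$ starts, more than $n_{m-1}/2=n_m/4$ rounds are pending, so $n_m<4\sigma_t$. Since the lengths double,
$$\sum_{m\text{ early}}n_m\le8N,\qquad\sum_{\substack{m\le m(t)\\ m\text{ blind}}}n_m\le8\sigma_t.\tag{10}$$

**Lemma 4 (Accuracy).** *If epoch $m$ is regular, then $\delta_{m,i}\le\Delta_i\le\max\{2\delta_{m,i},\varepsilon_{m-1}\}$ for all $i$.*

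*Proof.* Suppose that epoch $k$ is good and epoch $k+1$ is not blind. By (8), the averages used in (5) satisfy $|y_j-(r_k-\Delta_j)|\le g_{k,j}/8$. The maximum in (5) thus lies in $[r_k-g_{k,i^*}/4,\ r_k]$, and
$$\Delta_i-\tfrac14(g_{k,i}+g_{k,i^*})\le\delta_{k+1,i}\le\Delta_i.\tag{11}$$
We have $\delta_{m-1}\le\Delta$, trivially if epoch $m-1$ is blind and by (11) with $k=m-2$ otherwise. So if $\Delta_i>\varepsilon_{m-1}$, both $g_{m-1,i}$ and $g_{m-1,i^*}$ are at most $\Delta_i$. Now (11) with $k=m-1$ gives both claims. ∎

**Lemma 5 (Contraction).** *If epoch $m$ is regular, then $n_mr_m\le\frac12n_{m-1}r_{m-1}+8\lambda_mH$.*

*Proof.* A suboptimal arm $i\in C_m$ with $\Delta_i\le2\delta_{m,i}$ contributes $\lambda_m\Delta_i/g_{m,i}^2\le4\lambda_m/\Delta_i$ to $n_mr_m$. Since $C_m$ is independent, these arms contribute at most $4\lambda_mH$ in total.

Put $k=m-1$. By Lemma 4, every other arm of $C_m$ has gap at most $\varepsilon_k$. If $\varepsilon_k<\Delta_{\min}$, these arms contribute nothing. Otherwise they contribute at most $n_m\varepsilon_k\le2b_k$, and we bound $b_k=\sum_{i\in C_k}\lambda_k/g_{k,i}$ term by term. The term of $i^*$, if present, is at most $\lambda_k/\Delta_{\min}\le\lambda_kH$. For $i\ne i^*$, the AM–GM inequality gives
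$$\frac{\lambda_k}{g_{k,i}}\le\frac{\lambda_k}{\Delta_i}+\frac{\lambda_k\Delta_i}{4g_{k,i}^2}=\frac{\lambda_k}{\Delta_i}+\frac{n_kw_{k,i}\Delta_i}4 .$$
Hence $2b_k\le4\lambda_kH+\frac12n_kr_k$, and $\lambda_k\le\lambda_m$ finishes the proof. ∎

The estimate for an arm with a large gap is noisy, but it also drifts downward. The next lemma shows that the drift offsets the noise.

**Lemma 6 (False alarms end).** *Every round $t\ge N^2$ is statistical.*

*Proof.* Fix an arm $i$ and let $m=m(t)$. For a regular epoch $k\le m$, Lemma 4 and (4) give
$$g_{k,i}\le\Delta_i+\varepsilon_k,\qquad n_kr_k\le2n_k\langle w_k,\delta_k\rangle+n_k\varepsilon_{k-1}\le2b_k+2b_{k-1}.$$
Substituting into (8) yields
$$S_{k,t,i}\le3b_k+2b_{k-1}+\Delta_i\big(n_k/16-v_{k,t}\big).$$
For any other epoch, $S_{k,t,i}\le v_{k,t}\le2n_k-\Delta_iv_{k,t}$. By (10), the sum tested in (6) is therefore at most
$$\sum_{k\le m}S_{k,t,i}\le5\sum_{k\le m}b_k+16(N+\sigma_t)+\Delta_i\Big(\frac{n_m}8-\sum_{k\le m}v_{k,t}\Big).$$
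The completed epochs contain $n_m-2$ rounds, of which at most $\sigma_t$ are pending. The last term is thus at most $\sigma_t+2$. Since $1\le N\le\sqrt t$, the total is at most $h_t$. ∎

**Proof of (2).** Let $M=m(T)\le\log_2(T+1)$ and $A=\sum_{m\le M}n_mr_m$. In a blind epoch, $w_m$ is uniform on the maximal independent set $C_m$, so $r_m\le\Delta_G$. In an early epoch, $r_m\le1$. Applying (10) to these epochs and Lemma 5 to the others gives
$$A\le8N+8\Delta_G\sigma_T+\tfrac12A+8M\lambda_MH .$$
By Lemma 6 there are at most $N^2$ fallback rounds, so $R_T\le\mathbb E[A+N^2]$. With (9) and $N\le N^2$, we obtain
$$R_T\le16H\,\mathbb E[M\lambda_M]+16\Delta_G\sigma_{\max}+34 .$$
Finally, $M\lambda_M=O(\log(eT)\log(eKT))$ on every path. ∎

### 4.3 Adversarial regime

Appendix B bounds the regret of the remaining rounds by a potential argument.

**Lemma 7 (Fallback rounds).** *In the adversarial regime, for every arm $i$ and every $T\ge\alpha$,*
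$$\mathbb E\sum_{\substack{t\le T\\ t\text{ fallback}}}(\ell_{t,I_t}-\ell_{t,i})\le4\sqrt{\alpha T\log K}+13(1+\Psi_T).$$

**Proof of (1).** If $T<\alpha$, then $R_T\le T\le\sqrt{\alpha T}$. Otherwise add the bounds of Lemmas 2 and 7. By (4) and a geometric sum, on every path,
$$h_T=O\big(\sqrt{\alpha T\log(eKT)}+\sigma_T\big).$$
It remains to show that $\sigma_T\le2\Psi_T$. Fix $t\le T$ and $U\subseteq[T]$, and let $k=|P_t\setminus U|$. The rounds $s\in P_t\setminus U$ have distinct positive ages $t-s\le\min\{d_s,T-s\}$, so $D_T(U)\ge k^2/2$. Thus $|P_t|\le|U|+\sqrt{2D_T(U)}$. The claim follows by taking $U$ optimal for $\Psi_T$, since $\log K\ge1/2$. ∎

## 5 The Average Gap and Directed Graphs

The coefficient $\Delta_G$ entered only through blind epochs. All of them use the set $C_1$, which depends only on the tie-breaking order.

**Corollary 8.** *Draw the tie-breaking order once, uniformly at random. Then Theorem 1 holds with $\Delta_G$ replaced by $\mathbb E\big[|C_1|^{-1}\sum_{i\in C_1}\Delta_i\big]$. Under bandit and full-information feedback, this coefficient equals $\frac1K\sum_i\Delta_i$.*

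*Proof.* Apply Section 4 conditionally on the order, and then average. Under bandit feedback, $C_1=[K]$. Under full information, $C_1$ consists of one uniformly random arm. ∎

This implies Proposition 3 of Anonymous (2027). Their coefficient is at least the maximum of the same expectation over a family of induced subgraphs that includes $G$.

For a directed graph with all self-loops, let $N_G(j)$ be the out-neighborhood of $j$, and let the scan keep each arm that no previously kept arm observes. Symmetry was used only to show that $C_m$ and the random set in Appendix B are independent. In a directed graph both sets are acyclic, and $C_m$ still observes every arm. The proofs therefore apply with $\alpha$ and $H$ defined through induced acyclic sets, and with $\Delta_G$ defined through those that observe every arm. This gives the bounds of their Theorem 5 and extends Corollary 8 to directed graphs.

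## 6 Related Work

**Graphs and delays.** The closest work is Anonymous (2027). From it we take the combination of a statistical phase with exponential weights, a test built on $\ell_{s,I_s}-\hat\ell_{s,i}$ whose drift offsets its noise, and the comparison of $\sigma_T$ with $\Psi_T$.

**Testing and switching.** This architecture goes back to Bubeck & Slivkins (2012). Auer & Chiang (2016) and Schlisselberg et al. (2025) include a regret check among their tests and also use unbiasedness in the adversarial analysis, but their switch is permanent. Under full information, de Rooij et al. (2014) switch back and forth using observed regret bounds, and Banerjee et al. (2024) switch when the observed regret crosses a threshold.

**Stochastic exploration.** Sampling in epochs at inverse squared gaps, estimated from the previous epoch alone, is the method of Gupta et al. (2019), and (5) is a variant of their update. Lu et al. (2021) and Hu & Chen (2025) adapt this method to graphs, the latter with fixed epoch lengths. The greedy set is that of Rouyer et al. (2022). The normalization in (3) and the self-bounding step in Lemma 5 are modeled on Tsallis-INF (Zimmert & Seldin, 2021).

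**Delayed feedback.** Reading samples in arrival order follows Joulani et al. (2013). Lancewicki et al. (2021) exploit the arrival of a fixed fraction of the feedback under random delays. Bounds of the form $\Psi_T$ originate with Thune et al. (2019) and Zimmert & Seldin (2020). Appendix B combines the latter's use of an arbitrary skipped set in the analysis with the one-sided comparison of György & Joulani (2021).

## 7 Conclusion

The BoBW bounds for delayed graph feedback follow from a budget on estimated regret, a contraction across doubling epochs, and a burn-in of length $O(\sigma_{\max})$. The assumptions are those of the original theorem: fixed delays, an oblivious adversary, and a unique optimal arm for stochastic losses. We have not optimized constants, and we do not revisit the high-probability corollary or the lower bounds of Anonymous (2027).

## A Concentration in Arrival Order

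Ville's inequality (Ville, 1939) states that a nonnegative supermartingale started at $1$ ever reaches a level $a>0$ with probability at most $1/a$.

*Proof of Lemma 3.* Fix $m$ and $i$, and drop these subscripts. If $g\ge32$, then (8) holds because both of its terms lie in $[-n,n]$. If $g<32$, put
$$\bar y=r-\Delta_i,\qquad c=\frac{\lambda}{ng^2},\qquad z=\frac{cg}{64}\le c .$$
Let $\mathbb E_s$ condition on the seeds that precede $s$ in arrival order. By (4), $c\le Q_i(w_m)\le1$. So by (P2), a round $s$ of epoch $m$ satisfies
$$\mathbb E_sY_s=\bar y,\qquad|Y_s|\le1/c,\qquad\mathbb E_sY_s^2\le1+\mathbb E_s\hat\ell_{s,i}^{\,2}\le2/c .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, for either sign we have
$$\mathbb E_s\exp\big(\pm z(Y_s-\bar y)-2z^2/c\big)\le1 .$$

Assign this exponential factor to $s$ if $s$ belongs to epoch $m$ and $g<32$, and assign the factor $1$ otherwise. This choice is predictable by (P2). The running product in arrival order is therefore a nonnegative supermartingale. Except with probability $1/(2Kn^3)$, it stays below $2Kn^3=\exp(2^{-11}\lambda)$.

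Each $O_t$ is an initial segment of the arrival order. On that event, for all $t$,
$$\pm\sum_{s\in O_{m,t}}(Y_s-\bar y)\le\frac{2^{-11}\lambda}{z}+\frac{2nz}{c}=\frac{ng}{32}+\frac{ng}{32}.$$
Since $\bar y\ge-1$, clipping $\sum_sY_s$ at $-v_{m,t}$ cannot increase its distance from $v_{m,t}\bar y$. A union bound over the $K$ arms and the two signs completes the proof. ∎

## B Exponential Weights without Skipping

*Proof of Lemma 7.* We first bound the regret for an arbitrary deterministic set $U\subseteq[T]$, and choose $U$ at the end.

**Potential.** Let
$$\Phi_t(x)=-\frac1{\eta_t}\log\Big(\frac1K\sum_je^{-\eta_tx_j}\Big).$$
This function is concave and coordinatewise nondecreasing, with $\Phi_t(0)=0$ and $\Phi_t(x)\le x_i+\log K/\eta_t$. Since $\eta_t$ is nonincreasing, the power-mean inequality gives $\Phi_t\le\Phi_{t+1}$. Put
$$W_t=\sum_{s\in P_t\setminus U}\tilde\ell_s,\qquad x_t=L_t+W_t,\qquad x_t'=x_t+\mathbf 1\{t\notin U\}\tilde\ell_t .$$
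The estimates are nonnegative, so $x_1=0$, $x_t'\le x_{t+1}$, and $x_T'\le\sum_{t\le T}\tilde\ell_t$. Telescoping gives
$$\sum_{t\le T}\big(\Phi_t(x_t')-\Phi_t(x_t)\big)\le\Phi_T(x_T')\le\sum_{t\le T}\tilde\ell_{t,i}+\frac{\log K}{\eta_T}.\tag{12}$$

Let $t\notin U$. The gradient $\nabla\Phi_t(x_t')$ is obtained by multiplying each $q_{t,j}$ by $e^{-\eta_t(W_{t,j}+\tilde\ell_{t,j})}$ and dividing by a normalizer that is at most one. Concavity and $e^{-x}\ge1-x$ give
$$\Phi_t(x_t')-\Phi_t(x_t)\ge\langle\nabla\Phi_t(x_t'),\tilde\ell_t\rangle\ge\langle q_t,\tilde\ell_t\rangle-\eta_t\sum_jq_{t,j}\tilde\ell_{t,j}\big(\tilde\ell_{t,j}+W_{t,j}\big).\tag{13}$$

The right side of (13) vanishes in a statistical round. In a fallback round $p_t=q_t$, and (P1) gives
$$\mathbb E[\tilde\ell_t\mid\mathcal G_t]=\ell_t,\qquad 
\mathbb E[\tilde\ell_{t,j}^{\,2}\mid\mathcal G_t]\le\frac1{Q_j(q_t)},\qquad 
\mathbb E[\tilde\ell_{t,j}W_{t,j}\mid\mathcal G_t]\le|P_t\setminus U| .$$
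Insert (13) into (12), take expectations, and bound the learner's loss by one in each round of $U$. The expected regret of the fallback rounds is then at most
$$\mathbb E\Big[\frac{\log K}{\eta_T}+\sum_{t\le T}\eta_t\theta_t\Big]+\mathbb E\Big[|U|+\sum_{t\le T}\eta_t|P_t\setminus U|\Big].\tag{14}$$

**The graph term.** It is known that $\theta_t\le\alpha$ (Mannor & Shamir, 2011; Alon et al., 2017). We recall the argument given by Anonymous (2027). Equip each arm $j$ with an independent exponential clock of rate $q_{t,j}$, and select $j$ if it rings first among the arms that observe it. The selected set is independent, and its expected size is $\theta_t$.

Consequently $V_T\le\alpha T$ and $V_{T+1}\le1+\alpha T$. Using $\theta_t=V_{t+1}-V_t$ and $\alpha\le T$, we get
$$\sum_{t\le T}\frac{\theta_t}{\sqrt{V_t}}\le\sum_{t\le T}\frac{\theta_t}{\sqrt{V_{t+1}}}+\alpha\sum_{t\le T}\Big(\frac1{\sqrt{V_t}}-\frac1{\sqrt{V_{t+1}}}\Big)\le2\big(\sqrt{V_{T+1}}-1\big)+\alpha\le3\sqrt{\alpha T}.$$
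Since $\eta_t\le\sqrt{\log K/V_t}$, the first bracket in (14) is at most $1+\Psi_T+4\sqrt{\alpha T\log K}$.

**The delay term.** Partition $[T]$ into the blocks $J_k=\{t\le T:2^k\le1+\Psi_t<2^{k+1}\}$ for $k\ge0$. For each nonempty block, let $t_k$ be its last round and let $U_k$ attain the minimum in $\Psi_{t_k}$. Take $U=\bigcup_kU_k$, which depends only on the delays.

We have $|U_k|\le2^{k+1}$ and $D_{t_k}(U_k)\log K\le4^{k+1}$, while $\eta_t\le2^{-k}\log K$ on $J_k$. Hence
$$|U_k|+\sum_{t\in J_k}\eta_t|P_t\setminus U|\le2^{k+1}+2^{-k}D_{t_k}(U_k)\log K\le6\cdot2^k .$$
Every nonempty block has $2^k\le1+\Psi_T$. The second bracket in (14) is therefore at most $12(1+\Psi_T)$, and adding the two bounds proves the lemma. ∎
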